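# A SHORT PROOF OF AN EXPONENTIAL PROBABILITY INEQUALITY UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Hoeffding-type inequality of Roussas (1996) for centered, uniformly bounded, strongly mixing random variables with summable mixing coefficients. It consists in taking the expectation of one telescoping inequality for a product capped at a fixed level. Mixing enters only through the covariance inequality for bounded variables. Under the original assumptions, and over the whole original range of deviations, the proof gives better constants and a mixing error which is additive and linear in the number of blocks.

**1. Introduction and Summary.** Consider real random variables (r.v.'s) $X_1,X_2,\ldots$ with $\mathcal EX_i=0$ and $|X_i|\le M$, and write $S_n=X_1+\cdots+X_n$ and $\bar S_n=S_n/n$. Suppose that the sequence, which need not be stationary, is strongly mixing with coefficients $\alpha(r)$, and that

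$$\alpha^*=\sum_{r=1}^\infty\alpha(r)<\infty .$$

Put $C=1+8\alpha^*$. For a positive integer $\nu$, let $\mu$ be the integer part of $n/(2\nu)$. The main result of Roussas (1996), his Theorem 4.1, states that, for $\mu\ge2$ and a sufficiently large constant $K_1\ge6$:

$$P(|\bar S_n|\ge\varepsilon)\le K_1\left\{1+6e^{1/2}\alpha(\nu)^{1/\mu}\right\}^{\mu}\exp\left(-\frac{n\varepsilon^2}{4eCM^2}\right),\qquad 0<\varepsilon\le\frac{CM}{2\nu}. \tag{1.1}$$

Most of the original proof goes into estimating the moment generating function of a sum of dependent blocks. This estimate is unnecessary. To bound the probability that a product of exponentials reaches a level $L$, one may first cap the product at $L$. Each new factor then raises the expectation by at most $L\alpha(\nu)$, and $L$ cancels from this error when we pass to probabilities.

Section 2 reviews how earlier arguments handle the dependence between blocks. Section 3 contains two elementary lemmas and the proof of Theorem 3.1, which implies (1.1) with $K_1=4$. Section 4 gives a brief application.

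**2. Earlier Inequalities and Their Proofs.** The usual starting point, due to Bernstein (1927), is to cut the sum into blocks and treat alternate blocks together. We do so too, and our estimate for a single block is the standard one. The methods differ in how they combine the blocks.

*Hölder iteration.* Bounds of the type (1.1) go back to Carbon (1983); see also Roussas and Ioannides (1988) and, for random fields, Valenzuela-Domínguez, Krebs and Franke (2017). Roussas (1996) removes one block at a time by the inequalities of Davydov and Hölder. Each removal changes both the norm and the admissible parameter range. Two geometric series result, and the Hölder exponent is then tuned to the number of blocks. This is the only method by which we have seen a bound of the form (1.1) derived.

The last step of that proof splits $\bar S_n$ into three parts, but bounds each at level $\varepsilon$ rather than $\varepsilon/3$. Corrected in the direct way, it loses a factor of $9$ in the exponent. The proof below establishes the exponent as stated.

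*Coupling.* Rio (2017, Theorem 6.1) constructs independent r.v.'s close to the blocks, applies Bennett's inequality to them, and estimates the coupling error. He obtains a maximal inequality with an additive mixing term, so the additive form of (3.2) below is not new. For blocks of length at least two and the variance bound $CM^2n$, his exponent is at most $2n\varepsilon^2/(49CM^2)$, which is smaller than that in (1.1). Shao (1993) obtains an additive mixing term by martingale approximation.

*Factorization.* Modha and Masry (1996) and Merlevède, Peligrad and Rio (2009, Lemma 8) compare a moment generating function with a product of moment generating functions, by means of the bounded covariance inequality. The latter authors then absorb the error, an exponentially large multiple of the mixing coefficient, and join odd and even blocks by the Cauchy–Schwarz inequality. These results assume exponential-type mixing rates and do not contain (1.1). Their method can be adapted to it, however, and is the closest to ours. Panraksa (2026, Theorem 3.3) uses a similar recursion for products of indicators, where no cap is needed.

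Here the blocks are combined by taking the expectation of the numerical inequality (3.1). No Hölder iteration, auxiliary independent sequence or martingale approximation is needed. The saving over factorization is smaller: we need no moment generating function beyond a single block and no Cauchy–Schwarz step, and the exponentially large error does not arise.

The cap is a variant of the stopping device behind the supermartingale inequality of Ville (1939). For proofs of martingale inequalities from pathwise ones, see Acciaio et al. (2013). Related telescoping and stopping arguments for mixing partial sums appear in Rio (1995) and Peligrad (1999). Our contribution is the use of the capped product to prove and sharpen (1.1).

**3. Strongly Mixing Random Variables.** Write $\mathcal F_i^j$ for the σ-field generated by the $X_k$ with $i\le k\le j$, and $I(\cdot)$ for an indicator.

**Definition 3.1.** *The sequence $\{X_i\}$ is strongly mixing with coefficients $\alpha(r)\downarrow0$ if, for all $k,r\ge1$:*

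$$|P(A\cap B)-P(A)P(B)|\le\alpha(r),\qquad A\in\mathcal F_1^k,\quad B\in\mathcal F_{k+r}^\infty .$$

The first lemma is the classical covariance inequality (see Ibragimov (1962)), with its usual proof by Hoeffding's identity.

**Lemma 3.1.** *Let $\xi$ be $\mathcal F_1^k$-measurable and $\eta$ be $\mathcal F_{k+r}^\infty$-measurable, with values in intervals of lengths $a$ and $b$, respectively. Then $|\mathrm{Cov}(\xi,\eta)|\le ab\,\alpha(r)$.*

**Proof.** After subtracting constants, $\xi=\int_0^aI(\xi>u)\,du$ and $\eta=\int_0^bI(\eta>v)\,dv$. Hence:

$$\mathrm{Cov}(\xi,\eta)=\int_0^a\!\!\int_0^b\left[P(\xi>u,\eta>v)-P(\xi>u)P(\eta>v)\right]dv\,du,$$

and the integrand is at most $\alpha(r)$ in absolute value. ∎

**Lemma 3.2.** *Let $z_0,\ldots,z_m$ and $L$ be positive numbers, and put $p_k=z_0\cdots z_k$. Then:*

$$L\,I(p_m\ge L)\le z_0+\sum_{k=1}^m p_{k-1}I(p_{k-1}<L)\,(z_k-1). \tag{3.1}$$

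**Proof.** The difference $\min(p_k,L)-\min(p_{k-1},L)$ is at most $0$ if $p_{k-1}\ge L$, and at most $p_k-p_{k-1}=p_{k-1}(z_k-1)$ otherwise. Sum over $k$, and use $L\,I(p_m\ge L)\le\min(p_m,L)$ and $\min(p_0,L)\le z_0$. ∎

**Theorem 3.1.** *Let $\{X_i\}$ be strongly mixing, not necessarily stationary, with $\mathcal EX_i=0$, $|X_i|\le M$ and $C=1+8\sum_{r\ge1}\alpha(r)<\infty$. Let $n$ and $\nu$ be positive integers, let $\mu=\lfloor n/(2\nu)\rfloor$, and let $0<\varepsilon\le CM/(2\nu)$. Then:*

$$P(|\bar S_n|\ge\varepsilon)\le4\exp\left(-\frac{n\varepsilon^2}{8CM^2}\right)+4\mu\,\alpha(\nu). \tag{3.2}$$

*If $\mu\ge1$, then also:*

$$P(|\bar S_n|\ge\varepsilon)\le4\left\{1+3\alpha(\nu)^{1/\mu}\right\}^\mu\exp\left(-\frac{n\varepsilon^2}{8CM^2}\right). \tag{3.3}$$

**Remark 3.1.** Since $3<6e^{1/2}$ and $8<4e$, inequality (3.3) implies (1.1) for every $K_1\ge4$. Both $\nu$ and $\varepsilon$ may depend on $n$, and $\nu$ need not tend to infinity.

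**Proof of Theorem 3.1.** Dividing $X_i$ and $\varepsilon$ by $M$, we may take $M=1$. Put

$$t=\frac{\varepsilon}{2C}\le\frac1{4\nu},\qquad L=\exp\left(\frac{n\varepsilon^2}{8C}\right).$$

For $j=1,\ldots,2\mu+2$, let $B_j$ be the sum of the $X_i$ with $(j-1)\nu<i\le\min(j\nu,n)$. Let $\ell_j\le\nu$ be its number of terms, possibly zero. These blocks partition $\{1,\ldots,n\}$, because $n<(2\mu+2)\nu$. Define

$$Z_j=\exp(tB_j-Ct^2\ell_j).$$

As $|tB_j|\le1/4$, the values of $Z_j$ lie in an interval of length at most $e^{1/4}-e^{-1/4}<1$. Lemma 3.1 gives $|\mathcal EX_iX_{i+r}|\le4\alpha(r)$, so that $\mathcal EB_j^2\le\ell_j+8\alpha^*\ell_j=C\ell_j$. Since $\mathcal EB_j=0$ and $e^x\le1+x+x^2$ for $|x|\le1$:

$$\mathcal EZ_j\le(1+Ct^2\ell_j)\,e^{-Ct^2\ell_j}\le1. \tag{3.4}$$

Apply Lemma 3.2 with $z_k=Z_{2k+1}$, $k=0,\ldots,\mu$. The $k$th term of the sum in (3.1) is $\xi_k(Z_{2k+1}-1)$, where $0\le\xi_k\le L$. Here $\xi_k$ is $\mathcal F_1^{(2k-1)\nu}$-measurable and $Z_{2k+1}$ is $\mathcal F_{2k\nu}^\infty$-measurable. By (3.4) and Lemma 3.1:

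$$\mathcal E\left[\xi_k(Z_{2k+1}-1)\right]\le\mathrm{Cov}(\xi_k,Z_{2k+1})\le L\,\alpha(\nu).$$

Taking expectations in (3.1) and dividing by $L$, we get:

$$P(Z_1Z_3\cdots Z_{2\mu+1}\ge L)\le L^{-1}+\mu\,\alpha(\nu).$$

The choice $z_k=Z_{2k+2}$ gives the same bound for $Z_2Z_4\cdots Z_{2\mu+2}$. On the event $\{\bar S_n\ge\varepsilon\}$, one of these two products is at least $L$, because

$$Z_1Z_2\cdots Z_{2\mu+2}=\exp(tS_n-Ct^2n)\ge\exp\left(\frac{n\varepsilon^2}{4C}\right)=L^2 .$$

Thus $P(\bar S_n\ge\varepsilon)\le2L^{-1}+2\mu\alpha(\nu)$. Adding the same bound for $\{-X_i\}$ proves (3.2).

For (3.3), we may suppose $\varepsilon\le1$, since the probability is zero otherwise. Then $\varepsilon^2/C\le1/(2\nu)$, so $\log L\le n/(16\nu)<(\mu+1)/8\le\mu/4$. Hence $\mu L\le(2e^{1/4})^\mu\le3^\mu$, and the right-hand side of (3.2) is

$$\frac4L\left\{1+\mu L\,\alpha(\nu)\right\}\le\frac4L\left\{1+3^\mu\alpha(\nu)\right\}\le\frac4L\left\{1+3\alpha(\nu)^{1/\mu}\right\}^\mu.\qquad∎$$

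**4. An Application.** The additive bound (3.2) can be informative where (1.1) is not. The following rate serves only to illustrate this; for sharper results in the stationary case, see Rio (2017, Chapter 6).

**Corollary 4.1.** *Let $\{X_i\}$ be as in Theorem 3.1, with $\alpha(r)=O(r^{-a})$ for some $a>3$. Then, almost surely:*

$$\limsup_{n\to\infty}\frac{|S_n|}{(n\log n)^{1/2}}\le M(8C)^{1/2}.$$

**Proof.** Fix $b>8$. For large $n$, use (3.2) with $\varepsilon_n=M(bC\log n/n)^{1/2}$ and $\nu=\lfloor CM/(2\varepsilon_n)\rfloor$. The first term is $4n^{-b/8}$. The second is at most $2n\alpha(\nu)/\nu=O\big(n(\log n/n)^{(a+1)/2}\big)$. Both are summable. Apply the Borel–Cantelli lemma, and let $b\downarrow8$ along a sequence. ∎

If $\alpha(r)$ has exact order $r^{-a}$, the right-hand side of (1.1) at these $\varepsilon_n$ tends to infinity for every admissible choice of $\nu$. Indeed, it exceeds $6^\mu\alpha(\nu)n^{-b/(4e)}$, and $\mu$ is at least of order $(n\log n)^{1/2}$.
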